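\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Zm}{\mathbb{Z}_m}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\wL}{\operatorname{wt}}
\newcommand{\vol}{\mathbf{v}}
\newcommand{\ball}{\mathbf{B}}

\title{\textbf{On the Number of $t$-Lee-Error-Correcting Codes\\ of a Given Size}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the proportion $\delta(S)$ of $t$-Lee-error-correcting codes among all subsets of $\Zm^n$ of size $S$, as $n\to\infty$. Let $M$ be the Gilbert-Varshamov bound and let $L$ be the logarithm of the volume of a Lee ball of radius $t$. For $t=n^{o(1)}$ and any $m$ that is even or larger than $2t$, we determine $\log\delta(S)$ asymptotically for every size $S\ge2$ for which such codes exist. Up to $S=ML$ we have $-\log\delta(S)\sim\binom S2/M$, and from there on $-\log\delta(S)\sim SL-ML^2/2$. Under these assumptions the count thus has a phase transition at $(1+o(1))\,t\log n$ times the Gilbert-Varshamov bound. The first formula holds for every $m$ and all $t=o(n)$ as long as $S\le(1-\varepsilon)ML$ for a fixed $\varepsilon>0$. The estimates are uniform in $m$ and include the binary Hamming metric. Our main tool is a birthday inequality for regular graphs whose error term is governed by the least eigenvalue.
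\end{abstract}

\section{Introduction}

One of the oldest questions in coding theory is how likely a randomly chosen code is to correct a given number $t$ of errors. For linear codes the answer changes near the Gilbert-Varshamov bound $M$. Nonlinear codes behave differently. Two random words are too close with probability $1/M$, so a random set of $S$ words stops correcting $t$ errors as soon as $S$ passes $\sqrt M$, see \cite{GHRW} for general translation-invariant metrics. At the other end of the scale, the container method shows that in the Hamming metric there are at most $2^{(1+o(1))H}$ codes correcting $t\le10\sqrt n$ errors, where $H$ is the sphere packing bound \cite{BTW,DMZ}. Willenborg, Horlemann and Weger \cite{WHW} took both approaches to the Lee metric on $\Zm^n$. They give two upper bounds on the number of codes of size $S$ and compare them numerically. The first comes from bipartite graphs and detects the threshold $\sqrt M$. The second is the container bound $2^{\varepsilon H}\binom{(1+\varepsilon)H}{S}$, for fixed $m$ and $t\le60$, which is effective when $S$ is close to $H$. In this paper we ask what the number of codes is between these extremes, and at which size one kind of behaviour gives way to the other.

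Let $\delta(S)$ be the proportion of $t$-Lee-error-correcting codes among the $S$-subsets of $\Zm^n$, and let $e^L$ be the volume of a Lee ball of radius $t$. There are two natural guesses. Treating all pairs of words as independent gives the \emph{birthday estimate} $\exp(-\binom S2/M)$, while counting the subsets of one code of size about $H$ gives roughly $e^{-SL}$. The two guesses cross at $S\approx2ML$. We show that the change happens at half this size. More precisely, if $n\to\infty$, $t=n^{o(1)}$, and $m$ is even or larger than $2t$, then
\begin{equation}\label{eq:intro}
-\log\delta(S)=(1+o(1))\cdot\begin{cases}\binom S2/M&\text{if }S\le ML,\\[2pt] SL-ML^2/2&\text{if }S\ge ML,\end{cases}
\end{equation}
for all $S$ from $2$ up to the maximum size of a code (Theorem \ref{thm:main}). For fixed $t$, and under the same assumption on $m$, the birthday estimate breaks down at $S=M(t\log n+O(\log\log n))$ (Theorem \ref{thm:window}). Two parts of the result need no assumption on $m$ and allow any $t=o(n)$: the upper bound on $\delta(S)$ in \eqref{eq:intro} (Theorem \ref{thm:upper}), and the birthday estimate for $S\le(1-\varepsilon)ML$ with fixed $\varepsilon>0$ (Theorem \ref{thm:birthday}). In all results the alphabet size $m$ may grow arbitrarily fast with $n$.

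The earlier results known to us do not determine $\log\delta(S)$ for $S$ of order $ML$. For small sizes, Perkins \cite{Perkins} proved that the birthday estimate is an upper bound in every regular graph at very low density, and showed by comparison with dense packings that it can fail at higher density. Convergent expansions describe codes whose size is at most a small constant times $M$ \cite{PS}. For binary codes of linear distance, Parisi and Zamponi \cite{PZ} continued these expansions non-rigorously and conjectured that a phase transition takes place. For large sizes, Alon and R\"odl \cite{AR} and Mattheus and Van de Voorde \cite{MV} bound the number of independent sets of a graph by means of eigenvalues. Even with the eigenvalue estimate proved below, the usual container lemma \cite[Lemma 3.1]{KLRS} only gives about $SL-ML^2$ as a lower bound for $-\log\delta(S)$. This says nothing for $S\le ML$ and has the right leading term only if $S/(ML)\to\infty$. An analogous critical window occurs for triangle-free graphs with a given number of edges. There, Jenssen, Perkins, Potukuchi and Simkin \cite{JPPS} found the rate in an initial part of the window and deduced that a transition exists, leaving its location open.

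We use different techniques for the two directions of \eqref{eq:intro}. For the upper bound on $\delta(S)$ we take the recursion behind the algorithm of Kleitman and Winston \cite{KW} and bound its solution by an explicit polynomial, instead of counting containers. The outcome is a birthday inequality for all regular graphs, in which each word is exempted with probability roughly equal to the Hoffman ratio. To apply it we show that the Fourier coefficients of a Lee ball of radius $2t$ are at least $-e^{L+O(t)}$. For the lower bound we use the local occupancy method of Davies, Jenssen, Perkins and Roberts \cite{DJPR}, in the form for sparse neighbourhoods from \cite{DKPS}, see also the survey \cite{DK}. Sparse neighbourhoods were exploited for codes by Jiang and Vardy \cite{JV}, and the occupancy method was applied to the entropy of sphere packings in \cite{JJP}. Above the transition we place about $ML$ words in this way and take the remaining ones from a large algebraic code, inside a small part of the space.

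The paper is organized in the following way. Section \ref{sec:pre} fixes the notation and collects the facts on Lee balls that we need. Section \ref{sec:upper} contains the birthday inequality and the upper bound. In Section \ref{sec:lower} we prove the matching lower bound below the transition, and in Section \ref{sec:main} we treat the remaining sizes and state the main result. Section \ref{sec:conc} discusses what is left open. Two technical proofs are deferred to the appendix.

\section{Preliminaries}\label{sec:pre}

We identify $\Zm$ with $\{0,\dots,m-1\}$, where $m\ge2$, and we assume throughout that $1\le t\le n/64$. Logarithms are natural. Asymptotic notation refers to $n\to\infty$. The parameters $m$, $t$ and $S$ may depend on $n$, and implied constants are absolute. For a graph $G$ we write $i_k(G)$ for the number of independent sets of size $k$ and $G[F]$ for the subgraph induced on $F$.

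\subsection{Lee Metric Codes}

\begin{definition}
The \emph{Lee weight} of $x\in\Zm^n$ is $\wL(x):=\sum_{i}\min\{x_i,m-x_i\}$, and the \emph{Lee distance} is $d(x,y):=\wL(x-y)$. We write $\ball(x,r)$ for the closed ball of radius $r$ around $x$ and $\vol(n,r)$ for its size. A set $\mC\subseteq\Zm^n$ is a \emph{$t$-Lee-error-correcting code} if its elements have pairwise distance greater than $2t$. The maximum size of such a code is denoted by $A$.
\end{definition}

These codes are the independent sets of the graph $G_t$ on $\Zm^n$ in which distinct words are adjacent if their distance is at most $2t$. We abbreviate
\[
N:=m^n,\qquad D:=\vol(n,2t),\qquad M:=N/D,\qquad L:=\log\vol(n,t).
\]
Thus $G_t$ is regular of degree $D-1$, and the Gilbert-Varshamov and sphere packing bounds read $M\le A\le Ne^{-L}$.

\begin{definition}
The \emph{density function} and its version with replacement are
\[
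\delta(S):=i_S(G_t)\Big/\binom NS\qquad\text{and}\qquad P_S:=\frac{S!\,i_S(G_t)}{N^S}.
\]
For $x>0$ we put $\Psi_x(S):=\sum_{k=0}^{S-1}\min\{k/M,\,x\}$.
\end{definition}

Note that $P_S$ is the probability that $S$ independent uniform words have pairwise distance greater than $2t$. In particular it is non-increasing in $S$. Summing directly, respectively comparing with an integral, we have
\begin{equation}\label{eq:psi}
\Psi_x(S)=\begin{cases}\binom S2/M&\text{if }S\le Mx,\\ Sx-Mx^2/2+O(x)&\text{if }S\ge Mx.\end{cases}
\end{equation}
A termwise comparison also gives
\begin{equation}\label{eq:psi2}
\tfrac xy\,\Psi_y(S)\le\Psi_x(S)\le\Psi_y(S)\qquad\text{for }0<x\le y.
\end{equation}
The next lemma allows us to work with $P_S$ in place of $\delta(S)$.

\begin{lemma}\label{lem:repl}
For $2\le S\le A$ we have $0\le\log\delta(S)-\log P_S\le2e^{-L}\Psi_L(S)$.
\end{lemma}
\begin{proof}
We have $P_S=\delta(S)\prod_{k<S}(1-k/N)$. For $k<S$ both $k/N\le e^{-L}$ and $k/N=k/(MD)\le e^{-L}k/M$ hold. As $L\ge1$, it follows that $-\log(1-k/N)\le2k/N\le2e^{-L}\min\{k/M,L\}$.
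\end{proof}

We will also need large codes. The following construction adapts Berlekamp's negacyclic codes \cite[Chapter 9]{Ber} to composite $m$. It is the only reason for our assumption on $m$, and it is proved in the appendix.

\begin{lemma}\label{lem:bch}
If $m$ is even or $m>2t$, then $\log(N/A)\le t\log n+O(t\log(2t))$.
\end{lemma}

\subsection{Volumes, Intersections and Fourier Coefficients of Lee Balls}

Since $\Zm$ has at most two elements of each positive weight, we have
\begin{equation}\label{eq:gen}
\vol(k,r)\le\rho^{-r}\sum_{x\in\Zm^k}\rho^{\wL(x)}\le\rho^{-r}\Big(\frac{1+\rho}{1-\rho}\Big)^k\qquad\text{for }0<\rho<1.
\end{equation}
Let $1\le r\le n/2$. Taking $\rho=r/n$, and counting only words with entries in $\{0,1\}$ for the lower bound, we get
\begin{equation}\label{eq:vol}
(n/r)^r\le\vol(n,r)\le e^{3r}(n/r)^r.
\end{equation}
As $t\le n/64$, this implies
\begin{equation}\label{eq:sizes}
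\log n\le L\le\log D\le n/4,\qquad|\log D-2L|\le8t,\qquad M\ge e^{n/4}.
\end{equation}
So $L\to\infty$, and $M$ grows faster than any power of $L$. We define
\[
\Gamma:=e^{80t}(n/t)^t\qquad\text{and}\qquad\ell:=L-100(t+\log L).
\]
By \eqref{eq:vol} we have $\ell=(1-o(1))L$ whenever $t=o(n)$. Moreover $\Gamma/D\le e^{85t-L}$, and hence
\begin{equation}\label{eq:gamma}
\Gamma e^{\ell}/D\le L^{-100}.
\end{equation}
In particular $\Gamma\le D$ if $\ell>0$. The next two lemmata show that $\Gamma$ controls both the local and the spectral structure of $G_t$.

\begin{lemma}\label{lem:sparse}
Every set $U\subseteq\ball(x,2t)$ spans at most $\Gamma|U|$ edges of $G_t$.
\end{lemma}
\begin{proof}
We may assume $x=0$. Assign each edge to an endpoint of maximum weight. Fix $y\in U$, of weight $r\le2t$ and with support $J$. If the edge $\{y,z\}$ is assigned to $y$, then $z\in\ball(0,r)\cap\ball(y,2t)$. Let $b$ be the weight of $z$ outside $J$. The triangle inequality on the coordinates in $J$ gives
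\[
r+2b\le\wL(z)+d(y,z)\le r+2t,
\]
so $b\le t$. Since $|J|\le2t$, there are at most $\vol(2t,2t)\,\vol(n,t)$ choices for $z$. By \eqref{eq:gen} with $\rho=1/2$ and by \eqref{eq:vol}, this is at most $36^te^{3t}(n/t)^t\le\Gamma$.
\end{proof}

\begin{remark}
We do not use the intersection estimates of \cite[Section 2.2]{WHW}, which treat the size of an intersection of two Lee balls as a function of the distance of the centres. This is not valid in general. For $m\ge5$, two balls of radius $1$ share one point if their centres differ by $(2,0,\dots,0)$, and two points if they differ by $(1,1,0,\dots,0)$.
\end{remark}

\begin{lemma}\label{lem:spec}
Every eigenvalue of the adjacency matrix of $G_t$ is at least $-\Gamma$.
\end{lemma}

The proof is given in the appendix. It uses that the radius $2t$ is even, which forces all Fourier coefficients of large modulus to be positive.

\section{Counting Codes with Eigenvalues}\label{sec:upper}

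We first work with an arbitrary graph $G$ on $N$ nodes that is regular of degree $D-1$, and define $M$, $P_S$ and $\Psi_x$ by the same formulae as before. Let $1\le\kappa\le D$ be such that all eigenvalues of $G$ are at least $-\kappa$, and put
\[
h:=\lceil\kappa M\rceil\le\min\{N,\,2\kappa M\}.
\]
This is essentially the Hoffman bound for $G$. We start from a standard supersaturation estimate, cf.\ \cite[Lemma 2.2]{MV}.

\begin{lemma}\label{lem:supersat}
If $F$ is a set of $h+u$ nodes, where $u\ge1$, then $G[F]$ has a node of degree at least $u/M$.
\end{lemma}
\begin{proof}
Split the indicator vector of $F$ into a constant vector and a vector orthogonal to the constants. This shows that the degrees in $G[F]$ sum to at least $(D-1)|F|^2/N-\kappa(|F|-|F|^2/N)$. As $\kappa\ge1$, the average degree is at least $|F|/M-\kappa\ge u/M$.
\end{proof}

\begin{theorem}(Birthday inequality)\label{thm:graph}
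For every $S\ge0$ we have
\[
i_S(G)\le\sum_{j=0}^S\binom h{S-j}\frac{(N-h)^j}{j!}\Big(1-\frac1M\Big)^{\binom j2}.
\]
\end{theorem}
\begin{proof}
Let $\theta:=1-1/M$ and define the polynomials
\[
T_k(u):=\sum_{j=0}^k\binom h{k-j}\frac{u^j}{j!}\,\theta^{\binom j2}.
\]
They are non-decreasing and convex on $[0,\infty)$. Since $\binom{j+1}2=\binom j2+j$, they satisfy $T_k'(u)=T_{k-1}(\theta u)$ for $k\ge1$. We show by induction on $|F|$ that
\[
i_k(G[F])\le T_k(\max\{|F|-h,0\})\qquad\text{for all }k\ge0.
\]
This is clear for $k=0$. It is also clear for $|F|\le h$, because $T_k(0)=\binom hk$.

Let $k\ge1$ and $|F|=h+u$ with $u\ge1$, and let $v$ be a node as in Lemma \ref{lem:supersat}. Deleting $v$ and its neighbours from $F$ leaves at most $h+\theta u-1\le h+\theta(u-1)$ nodes. We count the independent sets that avoid $v$ and those that contain $v$ separately, and obtain
\[
i_k(G[F])\le T_k(u-1)+T_{k-1}(\theta(u-1))=T_k(u-1)+T_k'(u-1)\le T_k(u),
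\]
where the last step is convexity. The theorem is the case in which $F$ is the whole node set.
\end{proof}

We will use the theorem in two forms. The second one concerns the \emph{partition function}
\[
Z(\lambda):=\sum_{k\ge0}i_k(G)\lambda^k=\sum_{k\ge0}P_k\frac{(\lambda N)^k}{k!}.
\]

\begin{corollary}\label{cor:forms}
Let $x,\lambda>0$ and $S\ge2$. Then
\begin{enumerate}
\item[(i)] $P_S\le\exp\big(-(1-4\kappa e^x/D)\,\Psi_x(S)\big)$,
\item[(ii)] $\log Z(\lambda)\le2\lambda\kappa M+Mx^2/2+(1+1/M)\lambda Ne^{-x}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\beta:=h/N\le2\kappa/D$. Since $\binom hi\le h^i/i!$, Theorem \ref{thm:graph} gives
\[
P_S\le\sum_{j=0}^S\binom Sj\beta^{S-j}(1-\beta)^je^{-\binom j2/M}.
\]
Let $y:=\min\{(S-1)/M,x\}$ be the largest summand of $\Psi_x(S)$. Then $\binom j2/M\ge\Psi_x(j)\ge\Psi_x(S)-y(S-j)$, and so
\[
P_S\le e^{-\Psi_x(S)}(1-\beta+\beta e^y)^S\le\exp\big(-\Psi_x(S)+\beta Sye^x\big).
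\]
By concavity the summand with index $k$ is at least $ky/(S-1)$. Hence $Sy\le2\Psi_x(S)$, and (i) follows.

For (ii) we use $j^2/(2M)\ge jx-Mx^2/2$ and $e^{1/(2M)}\le1+1/M$, which give
\[
(1-1/M)^{\binom j2}\le e^{Mx^2/2}\big((1+1/M)e^{-x}\big)^j.
\]
Multiplying the inequality of Theorem \ref{thm:graph} by $\lambda^S$ and summing over $S$, we get $Z(\lambda)\le(1+\lambda)^he^{Mx^2/2}\exp((1+1/M)\lambda Ne^{-x})$.
\end{proof}

From now on $G=G_t$. If $\ell>0$, Lemma \ref{lem:spec} lets us take $\kappa=\Gamma$. Part (i) with $x=\ell$ and \eqref{eq:gamma} then show that
\begin{equation}\label{eq:upper}
P_S\le\exp\big(-(1-4L^{-100})\,\Psi_\ell(S)\big)\qquad\text{for all }S\ge2.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $m\ge2$ be arbitrary, $t=o(n)$ and $2\le S\le A$. Then
\[
-\log\delta(S)\ge(1-o(1))\,\Psi_L(S).
\]
\end{theorem}
\begin{proof}
Since $\ell=(1-o(1))L$, this follows from \eqref{eq:upper}, \eqref{eq:psi2} and Lemma \ref{lem:repl}.
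\end{proof}

\section{Counting Codes in the Hard-Core Model}\label{sec:lower}

In this section we show that \eqref{eq:upper} is sharp for $S\le M\ell$. The \emph{hard-core model} with fugacity $\lambda>0$ on a graph is the random independent set $X$ that equals $I$ with probability proportional to $\lambda^{|I|}$. Adding a node $v$ is a bijection from the independent sets that avoid $v$ and its neighbours to those that contain $v$. Therefore
\begin{equation}\label{eq:hc}
\Pr(v\in X)=\lambda\Pr(X\text{ avoids $v$ and its neighbours}).
\end{equation}
In particular $\Pr(v\in X)\le\lambda$, and a union bound in \eqref{eq:hc} gives
\begin{equation}\label{eq:hc2}
\Pr(v\in X)\ge\lambda\big(1-\lambda(1+\deg v)\big).
\end{equation}
The next lemma is an instance of the local occupancy method \cite{DJPR,DKPS}. We include the short argument.

\begin{lemma}\label{lem:occ}
Let $w>0$ and $\lambda:=we^w/D$, and suppose that $3\lambda\Gamma<1$. Then
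\[
\log Z(\lambda)\ge(1-3\lambda\Gamma)\,M\,(w^2/2+w).
\]
\end{lemma}
\begin{proof}
Let $X$ follow the hard-core model on $G_t$ with fugacity $\lambda$. Put $B:=\ball(0,2t)$, and let $U$ be the set of words in $B$ that have no neighbour in $X\setminus B$. Given $X\setminus B$, the set $X\cap B$ follows the hard-core model on $G_t[U]$. Put $u:=\lambda\,\E|U|$. By translation invariance,
\[
\E|X|/M=D\Pr(0\in X)=\E|X\cap B|.
\]
On the one hand, \eqref{eq:hc} and Jensen's inequality give
\[
\E|X|/M=\lambda D\Pr(X\cap B=\emptyset)\ge\lambda D\,\E\big[(1+\lambda)^{-|U|}\big]\ge we^{w-u}.
\]
On the other hand, summing \eqref{eq:hc2} over the nodes of $G_t[U]$ and using Lemma \ref{lem:sparse}, we get
\[
\E|X|/M=\E|X\cap B|\ge\big(1-\lambda(1+2\Gamma)\big)u\ge(1-3\lambda\Gamma)u.
\]
We use the first bound if $u\le w$ and the second if $u>w$. In both cases
\[
\lambda\,(\log Z)'(\lambda)=\E|X|\ge(1-3\lambda\Gamma)Mw.
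\]
The same argument applies to every smaller fugacity, where the factor $1-3\lambda\Gamma$ only improves. The claim follows by integrating from $0$, since $Z(0)=1$ and $\mathrm d\lambda/\lambda=(1+1/w)\,\mathrm dw$.
\end{proof}

This lower bound nearly coincides with the upper bound of Corollary \ref{cor:forms}(ii). As a consequence $|X|$ is concentrated, which allows us to pass to a prescribed size.

\begin{proposition}\label{prop:liquid}
Let $n$ be sufficiently large and $2\le S\le M\ell$. Then $P_S>0$ and
\[
-\log P_S\le\big(1+O(L^{-10})\big)\tbinom S2/M.
\]
\end{proposition}
\begin{proof}
Put $s:=S/M$. Each word excludes $D$ words. So if $s\le L^{-10}$, the claim follows from
\[
P_S\ge\prod_{k<S}(1-k/M)\ge\exp\Big(-\frac{\binom S2}{(1-s)M}\Big).
\]

Now let $L^{-10}<s\le\ell$, and set $\tau:=L^{-20}$, $w:=s+\tau\le L$ and $\lambda:=we^w/D$. By \eqref{eq:gamma} we have $\lambda\Gamma=O(L^{-99})$. We apply Lemma \ref{lem:occ} at fugacity $\lambda$, and Corollary \ref{cor:forms}(ii) at fugacity $\lambda e^{\pm\tau}$ with $x=w\pm\tau$. Since $M$ grows faster than any power of $L$, this gives
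\begin{align*}
\log Z(\lambda)&\ge M(w^2/2+w)-O(ML^{-97}),\\
\log Z(\lambda e^{\pm\tau})&\le M\big((w\pm\tau)^2/2+w\big)+O(ML^{-97}).
\end{align*}
Let $X$ follow the hard-core model with fugacity $\lambda$. By Markov's inequality for $e^{\pm\tau|X|}$,
\[
\Pr\big(\pm(|X|-Mw)\ge M\tau\big)\le e^{\mp\tau Mw-M\tau^2}\,\frac{Z(\lambda e^{\pm\tau})}{Z(\lambda)}\le\exp\big(-M\tau^2/2+O(ML^{-97})\big),
\]
which tends to $0$. Thus $S\le|X|\le M(w+\tau)$ holds with probability at least $1/2$. As $P_k$ is non-increasing and $\lambda N=Mwe^w$, we deduce
\[
\frac{Z(\lambda)}2\le\sum_{S\le k\le M(w+\tau)}P_k\,e^{wk}\frac{(Mw)^k}{k!}\le P_S\,e^{Mw(w+\tau)}e^{Mw}.
\]
Together with the lower bound on $Z(\lambda)$ this yields
\[
-\log P_S\le M(w^2/2+w\tau)+O(ML^{-97})\le M(s+2\tau)^2/2.
\]
Finally, $\tau/s\le L^{-10}$ and $S\ge ML^{-10}\ge L^{10}$, so the right-hand side is $(1+O(L^{-10}))\binom S2/M$.
\end{proof}

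\begin{theorem}\label{thm:birthday}
Let $n$ be sufficiently large, $m\ge2$ be arbitrary and $1\le t\le n/64$. If $2\le S\le M\big(L-100(t+\log L)\big)$, then
\[
-\log\delta(S)=\big(1+O(L^{-10})\big)\binom S2\frac{\vol(n,2t)}{m^n}.
\]
\end{theorem}
\begin{proof}
In this range $\Psi_\ell(S)=\Psi_L(S)=\binom S2/M$, and $S\le A$ because $P_S>0$. We combine \eqref{eq:upper}, Proposition \ref{prop:liquid} and Lemma \ref{lem:repl}.
\end{proof}

\begin{remark}
For $t=o(n)$, fixed $\varepsilon>0$ and large $n$, the range in Theorem \ref{thm:birthday} contains all $2\le S\le(1-\varepsilon)ML$. The theorem also applies when $t/n$ is a sufficiently small positive constant. By \eqref{eq:vol} it then reaches sizes of order $nM$.
\end{remark}

\section{The Number of Codes of a Given Size}\label{sec:main}

We now turn to sizes above $M\ell$. We reserve a small part of the space for a large code, place about $M\ell$ words in the rest of the space, and choose all further words from the large code. Each further word then costs a factor of about $A/N$, however many have been placed already. We put
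\[
\ell':=\log(N/A)+3\log L+1,
\]
and note that $L\le\ell'=O(L)$, by $M\le A\le Ne^{-L}$ and \eqref{eq:sizes}.

\begin{proposition}\label{prop:mixed}
Let $t\le n^{1/10}$.
\begin{enumerate}
\item[(i)] If $S\le A$, then $-\log P_S\le S\ell'$.
\item[(ii)] If $M\ell\le S\le A/L^3$, then $-\log P_S\le M\ell^2/2+(S-M\ell)\ell'+o(M)$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $\mC$ is a code and $1\le k\le|\mC|$, then $k$ independent uniform words are distinct elements of $\mC$ with probability
\begin{equation}\label{eq:sub}
k!\binom{|\mC|}kN^{-k}\ge\Big(\frac{|\mC|}{eN}\Big)^k.
\end{equation}
A code of size $A$ now gives (i).

For (ii) put $\varepsilon:=L^{-3}$, and let $g(x)$ be the number of odd entries of $x\in\{0,\dots,m-1\}^n$. Then $|g(x)-g(y)|\le d(x,y)$. For uniform $x$ the variable $g(x)$ is binomial with success probability $\lfloor m/2\rfloor/m\in[1/3,1/2]$, so it takes each value with probability $O(n^{-1/2})$. Let $a$ be the least integer such that $R:=\{x:g(x)\le a\}$ has at least $\varepsilon N$ elements, and let $R^+:=\{x:g(x)\le a+2t\}$. Since $tL^3=o(\sqrt n)$, we have
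\[
|R^+|\le\big(\varepsilon+O(t/\sqrt n)\big)N\le2\varepsilon N
\]
for large $n$. Every word outside $R^+$ has distance greater than $2t$ from $R$. Averaging over the translates of a code of size $A$, we find a code $\mC\subseteq R$ with $|\mC|\ge\varepsilon A\ge S$.

Let $S_0:=\lfloor M\ell\rfloor$, $r:=\lfloor4\varepsilon S_0\rfloor$ and $S_1:=S_0-r$. Condition $S_0$ independent uniform words on having pairwise distance greater than $2t$. By translation invariance each of them is still uniform. By Markov's inequality, with probability at least $1/2$ no more than $r$ of them lie in $R^+$, and then some $S_1$ of them lie outside $R^+$. By symmetry and a union bound, the probability that $S_1$ independent uniform words have pairwise distance greater than $2t$ and avoid $R^+$ is therefore at least $P_{S_0}/\big(2\binom{S_0}r\big)$.

Any such words can be extended to a code of size $S$ by $S-S_1$ distinct elements of $\mC$. So \eqref{eq:sub} gives
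\[
-\log P_S\le-\log P_{S_0}+\log\Big(2\binom{S_0}r\Big)+(S-S_1)\ell'.
\]
By Proposition \ref{prop:liquid} the first term is at most $M\ell^2/2+o(M)$. The second is $O(\varepsilon S_0\log(1/\varepsilon))=o(M)$. In the third we may replace $S_1$ by $M\ell$, at a cost of $O(\varepsilon ML^2)=o(M)$.
\end{proof}

The upper and lower bounds now meet, which gives our main result.

\begin{theorem}\label{thm:main}
Let $t=n^{o(1)}$, and let $m$ be even or $m>2t$. Then the number of $t$-Lee-error-correcting codes of size $S$ in $\Zm^n$ is
\[
\binom{m^n}S\cdot\begin{cases}\exp\big(-(1+o(1))\binom S2/M\big)&\text{if }2\le S\le ML,\\[3pt]
\exp\big(-(1+o(1))(SL-ML^2/2)\big)&\text{if }ML\le S\le A,\end{cases}
\]
as $n\to\infty$, uniformly in $m$ and $S$.
\end{theorem}
\begin{proof}
By \eqref{eq:psi} and Lemma \ref{lem:repl} it suffices to show
\begin{equation}\label{eq:main}
-\log P_S=(1+o(1))\Psi_L(S)\qquad\text{for }2\le S\le A.
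\end{equation}
The inequality ``$\ge$'' follows from Theorem \ref{thm:upper}, as $P_S\le\delta(S)$. For the converse, Lemma \ref{lem:bch} and \eqref{eq:vol} give
\begin{equation}\label{eq:ells}
\ell'-\ell=O(t\log(2t)+\log L)=o(L).
\end{equation}
If $S\le M\ell$, we apply Proposition \ref{prop:liquid}. If $M\ell<S\le A/L^3$, then Proposition \ref{prop:mixed}(ii), \eqref{eq:ells} and \eqref{eq:psi} give $-\log P_S\le(1+o(1))\Psi_\ell(S)\le(1+o(1))\Psi_L(S)$. Finally, by \eqref{eq:sizes} and \eqref{eq:ells},
\begin{equation}\label{eq:far}
\log\frac A{ML^3}=\log D-\ell'+1=(1+o(1))L.
\end{equation}
So if $S>A/L^3$, then $S/(ML)\to\infty$ and $\Psi_L(S)=(1+o(1))SL$. In this case we apply Proposition \ref{prop:mixed}(i).
\end{proof}

In particular, under the assumptions of the theorem and for fixed $c>0$,
\[
\lim_{n\to\infty}\frac{-\log\delta(\lfloor cML\rfloor)}{ML^2}=\begin{cases}c^2/2&\text{if }c\le1,\\ c-1/2&\text{if }c\ge1.\end{cases}
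\]
The limit is analytic except at $c=1$. Our estimates locate this point more precisely.

\begin{theorem}\label{thm:window}
There is an absolute constant $C$ such that the following holds with $\eta:=C(t\log(2t)+\log L)$. Let $t=n^{o(1)}$, let $m$ be even or $m>2t$, and let $n$ be sufficiently large.
\begin{enumerate}
\item[(i)] If $2\le S\le M(L-\eta)$, then $\delta(S)=\exp\big(-\binom S2/M+o(M)\big)$.
\item[(ii)] If $M(L+\eta)\le S\le A$, then $\delta(S)\ge\exp\big(-\binom S2/M+M\eta^2/4\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:ells} we can choose $C$ such that $\ell'-\ell\le\eta/8$. Recall that $\ell\le L\le\ell'$. Part (i) then follows from Theorem \ref{thm:birthday}, whose error term is $O(ML^{-8})$.

For (ii) put $s:=S/M$. If $S\le A/L^3$, then $\delta(S)\ge P_S$ and Proposition \ref{prop:mixed}(ii) give
\[
\log\delta(S)+\tbinom S2/M\ge M(s-\ell)\Big(\frac{s+\ell}2-\ell'\Big)-\frac s2-o(M).
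\]
Here $s-\ell\ge\eta$, so $(s+\ell)/2-\ell'\ge3\eta/8$, and the last two terms are $o(M(s-\ell))$. The right-hand side is thus at least $M\eta^2/4$. If $S>A/L^3$, then $s/L\to\infty$ by \eqref{eq:far}. By Proposition \ref{prop:mixed}(i) the left-hand side is then at least $\binom S2/M-S\ell'\ge Ms^2/4\ge M\eta^2/4$.
\end{proof}

The transition is also visible in the codes themselves. Call a word \emph{free} for a set $Y$ if it has distance greater than $2t$ from every element of $Y$. For fixed $b>0$, a collection of $\lfloor bML\rfloor$ independent uniform words has on average $m^n\vol(n,t)^{-b+o(1)}$ free words. For subcodes of a typical code the exponent does not drop below $-1-o(1)$.

\begin{corollary}\label{cor:free}
Let $t=n^{o(1)}$, let $m$ be even or $m>2t$, and fix $1<b<c$ and $\gamma>0$. Choose a $t$-Lee-error-correcting code of size $\lfloor cML\rfloor$ uniformly at random. With probability tending to $1$, each of its subsets of size $\lfloor bML\rfloor$ has at least $m^n\vol(n,t)^{-1-\gamma}$ free words.
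\end{corollary}
\begin{proof}
Let $S:=\lfloor cML\rfloor$ and $k:=\lfloor bML\rfloor$. By \eqref{eq:far} we have $S\le A$ for large $n$. Draw $S$ independent uniform words. If they form a code of size $S$, then for any $k$ of them the other $S-k$ are free. So the probability that they form a code of size $S$ without the stated property is at most $2^SP_k\,e^{-(1+\gamma)(S-k)L}$. By \eqref{eq:main} we have $P_S=P_k\,e^{-(1+o(1))(S-k)L}$. The quotient of the two expressions tends to $0$, since $S=o((S-k)L)$.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

We have not proved Theorem \ref{thm:main} for odd $m<2t$, nor for $t$ as large as a fixed power of $n$. For $t\le n^{1/10}$ the only missing ingredient is a sufficiently large code, since the proof works whenever $\log(N/A)=(1+o(1))L$. Any failure of \eqref{eq:intro} in this range would therefore show that the sphere packing bound does not give the leading term of the optimal redundancy.

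The codes counted in Proposition \ref{prop:mixed} consist of a disordered part and of a structured part that is confined to a small region. Theorem \ref{thm:main} shows that they account for $\log\delta(S)$ to first order. It does not show that a typical code is of this form, and we leave this question open. It would also be interesting to treat even minimum distances. For even $m$ the analogue of Lemma \ref{lem:spec} then fails, because of the character $x\mapsto(-1)^{\wL(x)}$, and we expect a different answer.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:bch}]
For a field element $a$ put $\phi(a):=(a,a^3,\dots,a^{2t-1})$. Call a multiset of field elements \emph{symmetric} if it equals its negative. We first find an odd prime $p$ with $2t<p\le(2t)^{O(1)}$ and labels $b_0,\dots,b_{m-1}\in\F_p^*$ such that
\begin{enumerate}
\item[(a)] $\sum_k\phi(b_k)=0$,
\item[(b)] no non-empty run of at most $m/2$ cyclically consecutive labels is symmetric.
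\end{enumerate}
We write $[a]^j$ for $j$ consecutive copies of $a$ and distinguish three cases.
\begin{itemize}
\item Let $m=2j+2$ be even. Take a prime $4t<p<8t$ and the labels $[1]^j,2,[-1]^j,-2$. Then (a) holds because $\phi$ is odd. A run of length at most $j+1$ cannot contain both $2$ and $-2$. So a symmetric run would contain neither, and would be constant, which is impossible.
\item Let $m>8t$ be odd. Take a prime $4t<p<8t$, write $m=p+2j$, and take the labels $[1]^j,2,[-1]^j,[2]^{p-1}$. The sum in (a) is $p\,\phi(2)=0$. As $-2$ does not occur, a symmetric run would contain no $2$, and would again be constant.
\item Let $m$ be odd with $2t<m<8t$. By Linnik's theorem \cite{Lin} there is a prime $p\equiv1\pmod m$ with $p\le m^{O(1)}$. Take $b_k=\zeta^k$, where $\zeta\in\F_p^*$ has order $m$. Then (a) holds because $2t-1<m$, and (b) holds because $-1$ is not a power of $\zeta$.
\end{itemize}
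Let $q$ be the least power of $p$ with $q\ge pn$. Then $q\le p^2n$, and there are $\alpha_1,\dots,\alpha_n\in\F_q^*$ that span distinct $\F_p$-lines. Define
\[
\sigma:\Zm^n\to\F_q^t,\qquad\sigma(x):=\sum_{i=1}^n\sum_{k=0}^{x_i-1}\phi(\alpha_ib_k).
\]
By (a), increasing $x_i$ by one modulo $m$ always adds $\phi(\alpha_ib_{x_i})$ to $\sigma(x)$.

Suppose that $\sigma(x)=\sigma(y)$ and $1\le r:=d(x,y)\le2t$. Following a shortest path from $x$ to $y$, we get $\phi(a_1)+\dots+\phi(a_r)=0$, where coordinate $i$ contributes a run of $\wL(y_i-x_i)\le m/2$ labels, all multiplied by $\alpha_i$ or all multiplied by $-\alpha_i$. The multisets $\{a_j\}$ and $\{-a_j\}$ then have the same power sums of orders $1,\dots,r$. Since $r<p$, they coincide by Newton's identities. Different coordinates contribute elements of different $\F_p$-lines, so each run is symmetric, which contradicts (b).

Hence every fibre of $\sigma$ is a $t$-Lee-error-correcting code, and $A\ge N/q^t\ge N/(p^2n)^t$.
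\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spec}]
The graph $G_t$ is a Cayley graph of $\Zm^n$, so the characters form a basis of eigenvectors. Fix $y\in\Zm^n$ and put $f_r:=\sum_{\wL(x)\le r}e^{2\pi\mathrm i\langle x,y\rangle/m}$. The eigenvalue belonging to $y$ is $f_{2t}-1$. We have
\[
F(z):=\sum_{r\ge0}f_rz^r=\frac1{1-z}\prod_{i=1}^nQ_i(z),\qquad Q_i(z):=\sum_{a\in\Zm}\cos(2\pi ay_i/m)\,z^{\wL(a)}.
\]
Each $Q_i$ has constant term $1$, and its other coefficients are real and of modulus at most $2$. On the disc $|z|\le1/4$ we therefore have $|Q_i|\ge1/3$ and $|Q_i'|\le32/9$. So $F'/F$ is holomorphic there, with $|F'/F|\le32n/3+4/3\le12n$. Writing $F'/F=\sum_{j\ge0}g_jz^j$, the $g_j$ are real, and Cauchy's estimate gives
\[
|g_j|\le12n\cdot4^j.
\]

Suppose first that $|g_0|\le30\sqrt{nt}$, and let $\rho:=\sqrt{t/n}\le1/8$. As $F(0)=1$, on the circle $|z|=\rho$ we have
\[
\log|F(z)|\le\sum_{j\ge0}\frac{|g_j|\rho^{j+1}}{j+1}\le30t+6n\rho\sum_{j\ge1}(4\rho)^j\le30t+48n\rho^2=78t.
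\]
Hence $|f_{2t}|\le e^{78t}\rho^{-2t}=e^{78t}(n/t)^t$, and so $f_{2t}-1\ge-\Gamma$.

Now suppose that $|g_0|>30\sqrt{nt}$. Replacing $F(z)$ by $F(-z)$ changes the sign of $g_0$, and changes neither $f_{2t}$ nor any $|g_j|$. So we may assume $g_0>0$. Starting from $f_0=1$, we show by induction that
\[
f_{k+1}\ge\frac{g_0}{4t}f_k>0\qquad\text{for }0\le k<2t.
\]
If this holds for all smaller indices, then $0<f_{k-j}\le(4t/g_0)^jf_k$ for $0\le j\le k$. We compare coefficients in $F'=(F'/F)\,F$ and use $16t/g_0\le1/2$ to get
\[
(k+1)f_{k+1}=\sum_{j=0}^kg_jf_{k-j}\ge\Big(g_0-12n\sum_{j\ge1}(16t/g_0)^j\Big)f_k\ge\Big(g_0-\frac{384nt}{g_0}\Big)f_k\ge\frac{g_0}2f_k.
\]
As $k+1\le2t$, this completes the induction. Thus $f_{2t}>0$, and the eigenvalue is larger than $-1$.
\end{proof}

\end{document}
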